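# On the largest usable order of smoothness in polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any procedure for selecting the degree of a polynomial regression needs a list of candidate degrees. With $n$ uniformly distributed predictors, existing theory covers degrees up to about $\sqrt{n/\log n}$, while lists reaching $n^{2/3}$ have been recommended. We determine where least squares breaks down. For Hölder regression functions of exponent $\alpha$, the critical upper bound is $\sqrt{c_\alpha n\log n}$, with $c_\alpha=\min(1,\alpha+1/2)$. For $\alpha>1/2$ we also find the limiting probability of breakdown inside the critical window. These results follow from a limit law for the smallest eigenvalue of the Legendre Gram matrix. With the bound $n^{2/3}$, the median probability model under mixtures of $g$-priors can have integrated squared error that grows faster than any power of $n$. In contrast, a one-term correction of Mallows' criterion satisfies an oracle inequality with leading constant one over all degrees up to $n-1$.

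## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y_i=\mu(X_i)+\sigma\epsilon_i,\qquad X_i\sim \mathrm U[0,1],\quad \epsilon_i\sim \mathrm N(0,1),$$
where $\epsilon_i$ is independent of $X_i$, $\sigma>0$, and $\mu$ is continuous. For $0\le k\le n-1$, let $\hat\mu_k$ be the least squares polynomial of degree at most $k$. This fit is the same in the Bernstein, Legendre and power bases. Its excess prediction error at a new value of the predictor is
$$L_k=\int_0^1\{\hat\mu_k(x)-\mu(x)\}^2\,dx .$$

Taylor-Rodriguez and Ghosh (2015) call $k$ the *order of smoothness* and ask for an automatic and optimal way to choose it. They search the orders $k\le\lfloor n^{2/3}\rfloor$ and select the median probability model (MPM) of Barbieri and Berger (2004) under a mixture of $g$-priors. Their optimality argument treats the Gram matrix of the Legendre polynomials as approximately diagonal over this range. In their simulations, however, the largest model performs poorly. This raises two questions. How large can the order be? And can it be selected optimally without imposing an upper bound?

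The usual analysis of series estimators requires the Gram matrix to be close to the identity in operator norm. For polynomials, Newey (1997) assumed $k^3/n\to0$. Cohen et al. (2013), Belloni et al. (2015) and Chen and Christensen (2015) reached orders of about $\sqrt{n/\log n}$. Xu and Zhang (2024) showed that a sample size of order $k^2$ is necessary for stability under uniform sampling. Optimality results for selection rules concern the loss at the design points (Li, 1987), or restrict the candidates to well-conditioned models (Hansen, 2014).

For equispaced points, approximation theory says more. A polynomial bounded on the grid can be exponentially large in $k^2/n$ between grid points (Coppersmith and Rivlin, 1992; see also Adcock et al., 2019). Rakhmanov (2007) showed that this growth is confined to two explicit boundary layers. That picture guides our analysis, although the results themselves do not apply to random points.

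We prove the following.

1. If $\sqrt n\ll k\le n^{2/3}$ and $m=k^2/n$, the logarithm of the inverse of the smallest Gram eigenvalue is asymptotically distributed as $m+\sqrt{8m\log2}\,\max(Z_1,Z_2)$. Here $Z_1,Z_2$ are independent standard normal variables (Theorem 1).
2. Least squares remains consistent well after the Gram matrix becomes ill conditioned. For Hölder exponent $\alpha>1/2$ it breaks down at $k^2/n=\log n+O(\sqrt{\log n})$, with an explicit limiting probability (Theorem 2 and Corollary 1).
3. Over a Hölder class with any exponent $\alpha\in[0,1]$, the critical upper bound on the order is $\sqrt{\min(1,\alpha+1/2)\,n\log n}$. For all continuous functions it is $\sqrt{(n\log n)/2}$ (Theorem 3).
4. With the bound $n^{2/3}$, the MPM can select orders far beyond this threshold (Theorem 4). A corrected Mallows criterion needs no upper bound and matches the best of all $n$ orders, up to a nearly parametric remainder (Theorem 5).

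To our knowledge, the limit law and the thresholds are new. We also know of no earlier oracle inequality with leading constant one for $L_k$ over all orders.

Section 2 collects notation and classical facts. Section 3 develops the analysis of the design, and Section 4 derives the thresholds. Section 5 treats order selection, and Section 6 concludes.

## 2 Preliminaries: Legendre polynomials and least squares

Write $Pf=\int_0^1f$ and $P_nf=n^{-1}\sum_if(X_i)$. Put $\|f\|^2=Pf^2$, $\langle f,h\rangle_n=P_n(fh)$ and $\|f\|_n^2=P_nf^2$. The empirical notation also applies to the vectors $Y$ and $\epsilon$. Let $\mathcal P_k$ be the polynomials of degree at most $k$. Let $S_k$ and $H_k$ be the projections on $\mathcal P_k$ for $\|\cdot\|$ and $\|\cdot\|_n$, so that $\hat\mu_k=H_kY$.

For $0<\alpha\le1$, $\mathcal H^\alpha$ denotes the Hölder functions of exponent $\alpha$, and $\mathcal H^0=C[0,1]$. Put $e_k(f)=\inf_{p\in\mathcal P_k}\|f-p\|_\infty$. Jackson's theorem gives $e_k(f)\le C(k+1)^{-\alpha}$ for $f\in\mathcal H^\alpha$. Constants $C$ may change from line to line, and "w.h.p." means with probability tending to one.

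### 2.1 Classical inequalities

Let $\psi_0,\psi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $K_k=\sum_{j\le k}\psi_j^2$. We have $\psi_j^2(x)\le\psi_j^2(0)=2j+1$ and $\psi_j^2(x)\le C\{x(1-x)\}^{-1/2}$ (Szegő, 1975, Chapter 7). Hence
$$K_k(x)\le K_k(0)=(k+1)^2,\qquad PK_k^2\le C(k+1)^2\log(k+2).\tag{1}$$

The norm of $S_k$ on $C[0,1]$ is $O(\sqrt{k+1})$ (Gronwall, 1913). Its norm on $L^q$ is bounded in $k$ for $4/3<q<4$ (Pollard, 1947). Let $r=f-S_kf$. Since $\|r\|_4^4\le\|r\|_q^q\|r\|_\infty^{4-q}$, for every $\eta>0$,
$$\|r\|_\infty\le C\sqrt{k+1}\,e_k(f),\qquad \|r\|_4\le C_\eta(k+1)^\eta e_k(f).\tag{2}$$

For $J=[a,1-a]$, $w(x)=(x-a)(1-a-x)$ and $p\in\mathcal P_k$, Bernstein's polynomial inequality and Legendre's differential equation give
$$\max_J\,w\,p'^2\le k^2\max_Jp^2,\qquad \int_Jw\,p'^2\le k(k+1)\int_Jp^2.\tag{3}$$

We also use Bernstein's probability inequality in its vector form (Pinelis, 1994). Let $V_i$ be i.i.d. Euclidean vectors with $|V_i|\le b$ and $E|V_i|^2\le v$. For $x\ge1$, with probability at least $1-2e^{-x}$,
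$$\Big|\sum_{i\le n}(V_i-EV_i)\Big|\le C(\sqrt{nvx}+bx).\tag{4}$$

### 2.2 The Gram matrix and the loss

Let $G_k=(\langle\psi_i,\psi_j\rangle_n)_{0\le i,j\le k}$, with eigenvalues $\lambda_0,\dots,\lambda_k$. Define
$$\Lambda_k=\frac1{\min_j\lambda_j}=\sup_{p\in\mathcal P_k\setminus\{0\}}\frac{\|p\|^2}{\|p\|_n^2},\qquad F_k^2=\sum_j(\lambda_j-1)^2 .$$
Both quantities are nondecreasing in $k$, since $F_k$ is the Frobenius norm of $G_k-I$. At most $4F_k^2$ eigenvalues are below $1/2$. Together with (1), this gives
$$EF_k^2\le\frac{PK_k^2}{n}\le \frac{C(k+1)^2\log n}{n},\qquad \sum_j|\lambda_j^{-1}-1|\le2\sqrt{k+1}\,F_k+4F_k^2\Lambda_k.\tag{5}$$

Put $r_k=\mu-S_k\mu$ and $b_k=\|r_k\|^2$. The textbook approximation to $L_k$ is $R_k=b_k+\sigma^2(k+1)/n$. The exact decomposition is
$$L_k=b_k+\|u_k\|^2,\qquad u_k=H_kr_k+\sigma H_k\epsilon.\tag{6}$$

Choose a basis $v_0,\dots,v_k$ of $\mathcal P_k$ that is orthonormal for $\|\cdot\|_n$ and orthogonal for $\|\cdot\|$, with $\|v_j\|^2=1/\lambda_j$. Given the design, the variables $\xi_j=\sqrt n\langle\epsilon,v_j\rangle_n$ are independent standard normal, and
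$$n\|H_k\epsilon\|_n^2=\sum_j\xi_j^2,\qquad n\|H_k\epsilon\|^2=\sum_j\xi_j^2/\lambda_j.\tag{7}$$
Each coordinate $\sqrt n\langle u_k,v_j\rangle_n$ is conditionally normal with variance $\sigma^2$. Using the coordinate with the smallest $\lambda_j$ gives
$$\Pr(nL_k\le t^2\Lambda_k)\le t/\sigma,\qquad t>0.\tag{8}$$
Taking $t=n^{-2}$ and a union bound, we obtain
$$L_k\ge n^{-5}\Lambda_k\quad\text{for all }k\le n-1,\ \text{w.h.p.}\tag{9}$$

## 3 Methodology

A polynomial bounded on $[a,1-a]$ can grow exponentially outside that interval. Each outside point at which it is required to be small reduces this growth by a Blaschke factor. We first make this statement precise and then apply it to the random design.

### 3.1 An interpolation inequality

For $0<a<1/4$, put
$$\tau(z)=\sqrt{\frac{a-z}{1-a-z}},\qquad \zeta=\frac{1-\tau}{1+\tau},\qquad\text{so that}\qquad\frac{\zeta+\zeta^{-1}}2=\frac{1-2z}{1-2a}.$$
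The functions $\tau$ and $\zeta$ map the complement of $[a,1-a]$ in the Riemann sphere onto the right half-plane and the unit disc, respectively.

Fix distinct nodes $x_i\in[0,a)$ and write $\tau_i=\tau(x_i)$. For $x\in[0,a)$, let $U(x)$ be the sum of the nonnegative terms
$$\log\left|\frac{\tau(x)+\tau_i}{\tau(x)-\tau_i}\right|$$
with the largest term omitted. Thus $U$ is finite at the nodes as well. Put $\Phi(x)=k\log\{1/\zeta(x)\}-U(x)$.

**Lemma 1.** *For $p\in\mathcal P_k$ and $x\in[0,a)$,*
$$|p(x)|\le e^{\Phi(x)}\Big\{\max_{[a,1-a]}|p|+4\sum_i|p(x_i)|\,e^{-\Phi(x_i)}\Big\}.$$

**Proof.** The function $f=\zeta^kp$ is a polynomial in $\zeta$. As a function of $\tau$, it is therefore bounded in the half-plane by $M=\max_{[a,1-a]}|p|$. This proves the lemma when there are no nodes.

Otherwise, let $B=\prod_i(\tau-\tau_i)/(\tau+\tau_i)$, and let $B_i$ be this product without its $i$th factor. Put $c_i=f(\tau_i)/B_i(\tau_i)$, so that $|c_i|=|p(x_i)|e^{-\Phi(x_i)}$. The rational function
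$$\frac fB-\sum_ic_i\frac{2\tau_i}{\tau-\tau_i}$$
has no pole in the closed half-plane, including infinity. It is bounded by $M+2\sum|c_i|$ on the imaginary axis, and hence throughout the half-plane. Multiplying by $B$ gives, for $\tau>0$,
$$|f|\le|B|\Big(M+2\sum_i|c_i|\Big)+2\sum_i|c_i||B_i|\le\Big(M+4\sum_i|c_i|\Big)\max_i|B_i|.$$
Since $\max_i|B_i|=e^{-U}$, the result follows. (QED)

### 3.2 Random nodes

Now take as nodes those of $X_1,\dots,X_\nu$ that fall in $[0,a)$, where $\nu\le n$. The freedom to use only part of the sample will be needed below. Put
$$\ell=\nu a,\qquad \kappa=4\ell-2k\sqrt a,\qquad s(x)=\tau(x)/\tau(0),$$
and let $t_i\in(0,1]$ be the values of $s$ at the nodes. Define
$$h(s,t)=\log\frac{s+t}{|s-t|},\qquad h_*(s,t)=\log\frac{s+t+\ell^{-22}}{|s-t|+\ell^{-22}},$$
$$\Delta(s)=\sum_ih_*(s,t_i)-E\sum_ih_*(s,t_i).$$

**Lemma 2.** *Suppose that $\ell$ is sufficiently large, $a\ell\le1$, and $\ell^{3/5}\le\kappa\le5\ell^{3/5}$. With probability at least $1-C\ell^{-18}$, there are at most $2\ell$ nodes, all $t_i\le1-\ell^{-20}$, and:*

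*(i) $\Phi\ge-C\ell^{2/5}$ on $[0,a)$;*

*(ii) $\Phi(x)\le-1$ whenever $\ell^{-1/3}\le s(x)\le\ell^{-1/4}$;*

*(iii) both $\Phi(0)$ and $\sup_{[0,a)}\Phi$ equal $2\ell-\kappa-\Delta(1)+O(\log^2\ell)$.*

**Proof.** Since $a-x=(1-2a)\tau^2/(1-\tau^2)$, the points $t_i$ have mean measure $\{1+O(a)\}\,2\ell t\,dt$. Outside an event of probability $C\ell^{-18}$, there are at most $2\ell$ of them, and they are at distance at least $\ell^{-20}$ from each other and from $1$.

We have $0\le h_*\le C\log\ell$ and $0\le h-h_*\le\log(1+\ell^{-22}/|s-t|)$. For any $s$, every $t_i$ except possibly the nearest satisfies $|s-t_i|\ge\ell^{-20}/2$. It follows that
$$U(x)=\sum_ih_*(s(x),t_i)+O(\log\ell).$$

Direct integration gives
$$\int_0^1h(s,t)\,2t\,dt=2s+(1-s^2)\log\frac{1+s}{1-s}=4s-Q(s),\qquad Q(s)=\sum_{j\ge1}\frac{4s^{2j+1}}{4j^2-1}.$$
Here $s^3\le Q(s)\le2s^3$ and $Q(1)=2$. Also $k\log(1/\zeta)=2k\sqrt a\,s\{1+O(a)\}$, and $k\sqrt a\le2\ell$. Because $a\ell\le1$, we obtain, uniformly in $s=s(x)$,
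$$\Phi(x)=-\kappa s+\ell Q(s)-\Delta(s)+O(\log\ell).\tag{10}$$

To bound $\Delta$, we use
$$\int_0^1h(s,t)^2\,2t\,dt\le Cs^2\log(e/s),\qquad\int_0^1\{h(s,t)-h(1,t)\}^2\,2t\,dt\le C(1-s).$$
The first bound follows by substituting $t=sv$. The second follows from $\int_{\mathbb R}\log^2|(t-s)/(t-1)|\,dt=C(1-s)$ and its reflection in $t$. Replacing $h$ by $h_*$ adds at most $C\ell^{-22}$ to these bounds.

Apply (4), with $x=50\log\ell$, at each point of a grid of mesh $\ell^{-24}$. Since $\Delta$ has Lipschitz constant at most $C\ell^{23}$, the resulting bounds extend to all $s\in(0,1]$:
$$|\Delta(s)|\le C(s\sqrt\ell\log\ell+\log^2\ell),\qquad|\Delta(s)-\Delta(1)|\le C\{\sqrt{\ell(1-s)\log\ell}+\log^2\ell\}.$$

The first of these and (10) give
$$-2\kappa s+\ell s^3-C\log^2\ell\ \le\ \Phi\ \le\ -\kappa s/2+2\ell s^3+C\log^2\ell .$$
This proves (i) and (ii). The second, together with $Q(s)\le2s$, gives
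$$\Phi\le2\ell-\kappa-\Delta(1)-(2\ell-\kappa)(1-s)+C\sqrt{\ell(1-s)\log\ell}+C\log^2\ell .$$
The two terms involving $1-s$ have sum at most $C\log\ell$. With (10) at $s=1$, this proves (iii). (QED)

### 3.3 The smallest eigenvalue

**Theorem 1.** *Let $k\le n^{2/3}$ and $m=k^2/n\to\infty$. Then*
$$\frac{\log\Lambda_k-m}{\sqrt{8m\log2}}\ \xrightarrow{d}\ \max(Z_1,Z_2),$$
*where $Z_1,Z_2$ are independent standard normal variables.*

*Moreover, let $a=(m/2+m^{3/5})^2/k^2\sim m/(4n)$ and $J=[a,1-a]$. W.h.p., at most $2m$ design points lie outside $J$, and*
$$\int_Jp^2\le e^{m^{0.45}}\|p\|_n^2\quad\text{for all }p\in\mathcal P_k.\tag{11}$$

**Proof.** With this $a$ and $\nu=n$, we have
$$\ell=m/4+m^{3/5}+m^{1/5},\qquad\kappa=2m^{3/5}+4m^{1/5},\qquad2\ell-\kappa=m/2-2m^{1/5}.$$
Lemma 2 therefore applies at $0$ and, by reflection, at $1$. This gives the bound on the number of points outside $J$. Let $\Delta_0,\Delta_1$ be the two resulting values of $\Delta(1)$, and put $W=\max(-\Delta_0,-\Delta_1)$.

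The pair $(\Delta_0,\Delta_1)$ is a sum of $n$ independent centered vectors of size $O(\log m)$. Its components have covariance $O(na^2)=o(1)$. Each has variance asymptotic to
$$\ell\int_0^1h(1,t)^2\,2t\,dt=8\ell\int_0^\infty v\operatorname{sech}^2v\,dv=8\ell\log2\sim2m\log2,$$
where we substituted $t=\tanh v$ and integrated by parts. Lindeberg's theorem gives $2W/\sqrt{8m\log2}\xrightarrow{d}\max(Z_1,Z_2)$. It remains to prove (11) and
$$\log\Lambda_k=m+2W+O_P(m^{0.45}).\tag{12}$$

*Step 1: cells away from the endpoints.* Put $a^+=m^{1.1}/n$. Consider the cells
$$I_j=\big[\,j^2/(40k)^2,\ (j+1)^2/(40k)^2\,\big]$$
that meet $[a^+,1/2]$, together with their reflections about $1/2$. They satisfy $j\ge39m^{1.05}$ and $n|I_j|\ge j/(800m)$. By Chernoff's bound, w.h.p. every cell $I$ contains at least $n|I|/2$ design points.

For $x\in I_j$ we have $|I_j|\le3\sqrt x/(40k)$ and $w(x)\ge x/8$, with $w$ as in (3). Thus, for every cell,
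$$|I|^2\le w(x)/(20k^2),\qquad x\in I.\tag{13}$$

*Step 2: a uniform bound on $J$.* Write $\|p\|_*=\max_i|p(X_i)|$ and $M=\max_J|p|$. We claim that w.h.p.
$$M\le e^{m^{0.43}}\|p\|_*\quad\text{for all }p\in\mathcal P_k.\tag{14}$$
By symmetry, suppose that $M$ is attained at $x^*\le1/2$. If $x^*\ge a^+$, then (3) and (13) show that $p$ varies by at most $M/2$ on the cell containing $x^*$. That cell contains a design point, so $M\le2\|p\|_*$.

For $x^*\in[a,a^+]$, we move the endpoint of the interval just past $x^*$ and thin the sample. Consider the $O(m)$ values $a'=a(1+m^{-3/5})^i\le2a^+$, $i\ge0$. For each, put
$$y=k\sqrt{a'},\qquad\nu'=\big\lceil(2y+y^{3/5})/(4a')\big\rceil .$$
Since $y\ge m/2+m^{3/5}$,
$$4na'-2y=2y(2y/m-1)\ge4ym^{-2/5}\ge y^{3/5},$$
so $\nu'\le n$. The parameters corresponding to $(a',\nu')$ satisfy $\ell'\sim y/2$ and $\kappa'\sim(2\ell')^{3/5}$. They also satisfy $m/4\le\ell'\le Cm^{1.05}$ and $a'\ell'\le Cm^{2.15}/n\to0$. Hence w.h.p. Lemma 2 holds for all these pairs simultaneously.

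Choose $a'$ with $m^{-3/5}\le a'/x^*-1\le3m^{-3/5}$. For this value $s(x^*)\asymp m^{-3/10}$, which lies in the range of Lemma 2(ii). Since $[a',1-a']\subset J$, Lemmas 1 and 2 give
$$M=|p(x^*)|\le e^{-1}\big\{M+8\ell'e^{Cm^{0.42}}\|p\|_*\big\}.$$
This proves (14).

*Step 3: the upper bound.* On any cell $I$,
$$\int_Ip^2\le2|I|\min_Ip^2+2|I|^2\int_Ip'^2\le\frac4n\sum_{X_i\in I}p(X_i)^2+\frac1{10k^2}\int_Iw\,p'^2 .$$
The cells cover $[a^+,1-a^+]$, and almost every point lies in at most two of them. Summing and using (3) gives
$$\int_Jp^2\le2a^+M^2+8\|p\|_n^2+\frac12\int_Jp^2 .$$
Now (14) and $\|p\|_*^2\le n\|p\|_n^2$ imply (11).

Outside $J$, Lemmas 1 and 2 with $\nu=n$, together with (14), give
$$|p|\le\exp(m/2+W+2m^{0.43})\,\|p\|_* .$$
Integrating the square over a set of length $2a\le m/n$ and adding (11) proves the upper bound in (12).

*Step 4: the lower bound.* We use the classical Faber polynomial construction. Let $B=\prod(\tau-\tau(X_i))/(\tau+\tau(X_i))$, where the product now runs over all design points outside $J$. As a function of $\zeta$, it is a Blaschke product $\sum_{j\ge0}\beta_j\zeta^j$ with real coefficients and degree at most $2m$. The mean of $|dB/d\zeta|$ over the unit circle equals this degree. Hardy's inequality (Duren, 1970, Chapter 3), applied to $dB/d\zeta$, therefore gives $\sum_j|\beta_j|\le1+2\pi m$.

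Let $k'=\lfloor\sqrt n/m\rfloor$ and $k''=k-k'$, and define
$$q=\sum_{j<k''}\beta_j\big(\zeta^{j-k''}+\zeta^{k''-j}\big).$$
This is a polynomial in $x$ of degree at most $k''$, and $|q-\zeta^{-k''}B|\le1+2\pi m$ for $0<|\zeta|\le1$. At every design point, either $|\zeta|=1$ or $B=0$. Hence $\|q\|_*\le Cm$.

At $x=0$, the quantity $\log|\zeta^{-k''}B|$ differs from $\Phi(0)$ in three ways:

- The term omitted from $U(0)$ is restored. It is $O(\log m)$, because all $t_i\le1-\ell^{-20}$.
- Each design point in $(1-a,1]$ contributes a factor of modulus between $1-2a$ and $1$. Their total contribution to the logarithm is $O(1)$.
- Replacing $k$ by $k''$ contributes $O(k'\sqrt a)=O(1)$.

Thus w.h.p. $\log|q(0)|\ge m/2-\Delta_0-Cm^{1/5}$.

Finally, let $D=(k'+1)^{-2}\sum_{j\le k'}\psi_j(0)\psi_j$. Then $D(0)=1$ and $E\|D\|_n^2=(k'+1)^{-2}\le m^2/n$. The polynomial $p=qD\in\mathcal P_k$ consequently satisfies $\|p\|_n^2\le Cm^5/n$ w.h.p. By (1), $\|p\|^2\ge q(0)^2/(k+1)^2$. Hence $\Lambda_k\ge q(0)^2/(Cm^6)$. The same argument at $x=1$ completes the proof of (12). (QED)

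At $k=\lfloor n^{2/3}\rfloor$, the smallest eigenvalue is therefore $\exp\{-(1+o_P(1))n^{1/3}\}$. The width $a\sim k^2/(4n^2)$ agrees with the boundary layer that Rakhmanov (2007) found for equispaced points. The Gaussian fluctuation is an effect of the random design.

### 3.4 The approximation error

The residual $r_k$ is orthogonal to $\mathcal P_k$ for $P$ but not for $P_n$, so it also feeds the instability. The direct bound on $\|H_kr_k\|^2$ loses a factor $\Lambda_k^2$. The next lemma reduces this loss to essentially $\Lambda_k$, which is needed for the exact threshold.

**Lemma 3.** *Let $N\le n^{2/3}$, $m=N^2/n\to\infty$ and $\eta>0$. Let $\mathcal E$ be the event in the second part of Theorem 1 for the order $N$. Fix a continuous $f$ and $k\le N$, and put $r=f-S_kf$. On $\mathcal E$, apart from an event of probability at most $2n^{-3}$,*
$$n\|H_kr\|_n^2\le C_\eta\,n^\eta\,m\,e^{m^{0.45}}\,(k+1)\,e_k(f)^2 .$$

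**Proof.** Write $e=e_k(f)$. We bound $\langle r,p\rangle_n$ for $p\in\mathcal P_k$, using
$$\langle r,p\rangle_n=P_n(rp1_{J^c})+P(rp1_J)+(P_n-P)(rp1_J).$$
By (2), the square of the first term is at most $C(k+1)e^2(m/n)\|p\|_n^2$.

For the second term, let $\beta(t)=\min_{q\in\mathcal P_k}\int_t^{1-t}(f-q)^2$, with minimizer $q_t$. The function $\beta$ is continuously differentiable on $[0,a]$. By (2), rescaled to $[t,1-t]$,
$$-\beta'(t)=(f-q_t)^2(t)+(f-q_t)^2(1-t)\le C(k+1)e^2 .$$
The projection of $r$ on $\mathcal P_k$ in $L^2(J)$ has squared norm $\int_Jr^2-\beta(a)\le\beta(0)-\beta(a)$. The square of the second term is thus at most $Ca(k+1)e^2\int_Jp^2$.

For the third term, apply (4) to the vector formed by multiplying $r1_J$ by an orthonormal basis of $\mathcal P_k$ in $L^2(J)$. By (1), (2) and the Cauchy–Schwarz inequality, we may take $v=C_\eta n^{\eta/2}(k+1)e^2$ and $b^2=C(k+1)^3e^2$. With $x=3\log n$, the square of the third term is at most $C_\eta n^\eta(m/n)(k+1)e^2\int_Jp^2$, simultaneously for all $p$.

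Apply (11) and take $p=H_kr$. (QED)

## 4 The largest usable order

Fix $A>0$ and let $N=\lfloor\sqrt{An\log n}\rfloor$. For random families indexed by $k\le N$, write $V_k\prec V_k'$ if, for every $\eta>0$, w.h.p. $|V_k|\le n^\eta V_k'$ for all $k\le N$. For $\mu\in\mathcal H^\alpha$,
$$\Lambda_k\prec e^{k^2/n},\qquad F_k\prec1,\qquad n\|H_kr_k\|_n^2\prec(k+1)^{1-2\alpha},\qquad n\|H_k\epsilon\|_n^2-(k+1)\prec\sqrt{k+1}.\tag{15}$$
For the first relation, apply Theorem 1 to finitely many orders whose values of $k^2/n$ are spaced by $(\eta/2)\log n$, and use monotonicity. The second follows from (5) at $k=N$. The last two follow from Lemma 3 and chi-square tail bounds, with a union bound over $k$.

**Theorem 2.** *Let $\mu\in\mathcal H^\alpha$, $0\le\alpha\le1$.*

*(a) For all $A,\eta>0$, w.h.p. every $k\le\sqrt{An\log n}$ satisfies*
$$|L_k-R_k|\le\eta\,\frac{k+1}n+n^{\eta-1}e^{k^2/n}\big\{1+(k+1)^{1-2\alpha}\big\}.$$

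*(b) Suppose that $\alpha>1/2$, $k\le n^{2/3}$, and $m=k^2/n$ satisfies $\liminf m/\log n>1/2$. Then*
$$\frac{\log(nL_k)-m}{\sqrt{8m\log2}}\ \xrightarrow{d}\ \max(Z_1,Z_2).$$

**Proof.** (a) We have $\max_j\xi_j^2\prec1$. Hence (5), (7) and (15) give
$$n\|H_k\epsilon\|^2-(k+1)\prec\sqrt{k+1}+e^{k^2/n},$$
$$n\|H_kr_k\|^2\le\Lambda_k\,n\|H_kr_k\|_n^2\prec e^{k^2/n}(k+1)^{1-2\alpha}.$$
Insert these in (6). Apply $2xy\le\delta x^2+y^2/\delta$, with $\delta$ small, to the cross term and to the term in $\sqrt{k+1}$.

(b) By (6),
$$nL_k\le nb_k+2\Lambda_k\,n\|H_kr_k\|_n^2+2\sigma^2n\|H_k\epsilon\|^2 .$$
Lemma 3, with $N=k$ and $\eta<\alpha-1/2$, gives $n\|H_kr_k\|_n^2\le me^{m^{0.45}}$ w.h.p. By (5) and (7), $n\|H_k\epsilon\|^2=O_P(k+m^2\Lambda_k)$. Both $nb_k$ and $k$ are $O(\sqrt{mn})$, which is $o_P(\Lambda_k)$ by Theorem 1. Together with the lower bound (8), this shows that
$$\log(nL_k)=\log\Lambda_k+O_P(m^{0.45}).$$
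Now apply Theorem 1. (QED)

For $\alpha>1/2$, the approximation $L_k\approx R_k$ thus holds until $k\approx\sqrt{(n\log n)/2}$ and fails beyond that point. Consistency lasts longer.

**Corollary 1.** *Let $\mu\in\mathcal H^\alpha$ with $\alpha>1/2$. Suppose that $k\to\infty$, $k\le n-1$, and*
$$\frac{k^2/n-\log n}{\sqrt{\log n}}\to t\in[-\infty,\infty].$$
*Then, for every $x>0$,*
$$\Pr(L_k\le x)\to\Big\{\Pr\big(Z_1\le-t/\sqrt{8\log2}\big)\Big\}^2 .$$
*In particular, $\hat\mu_k$ is consistent if and only if $t=-\infty$.*

**Proof.** By passing to subsequences, it suffices to consider three cases. If $k^2/n\le\frac34\log n$, use Theorem 2(a). If $\frac34\log n<k^2/n\le n^{1/3}$, use Theorem 2(b). If $k>n^{2/3}$, use (9), the monotonicity of $\Lambda_k$ and Theorem 1. (QED)

At $k=\lfloor\sqrt{n\log n}\rfloor$, for example, the loss is negligible with limiting probability $1/4$ and diverges with limiting probability $3/4$.

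A selection rule may choose any order on its list, so an upper bound has to protect all of them. Call a sequence $N$ *safe* for $\mu$ if $\max_{k\le N}(L_k-b_k)\to0$ in probability. Under a safe bound, every data-dependent order $\hat k\le N$ with $b_{\hat k}\to0$ in probability gives a consistent estimate.

**Theorem 3.** *Let $0\le\alpha\le1$, $c_\alpha=\min(1,\alpha+1/2)$ and $N=\lfloor\sqrt{cn\log n}\rfloor$.*

*(a) If $0<c<c_\alpha$, then $N$ is safe for every $\mu\in\mathcal H^\alpha$.*

*(b) If $c>c_\alpha$, there is a fixed $\mu\in\mathcal H^\alpha$ such that $\max_{k\le N}L_k\to\infty$ in probability along a subsequence. If $c>1$, then $L_N\to\infty$ in probability for every continuous $\mu$.*

**Proof.** Part (a) follows from Theorem 2(a). The case $c>1$ follows from (8) and Theorem 1. It remains to treat $\alpha+1/2<c\le1$. Fix $\eta>0$ with $16\eta<c-\alpha-1/2$.

Let $\varphi_0,\varphi_1,\dots$ be the polynomials orthonormal for $\|\cdot\|_n$, with positive leading coefficients. Then
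$$\hat\mu_j-\hat\mu_{j-1}=\langle Y,\varphi_j\rangle_n\,\varphi_j .$$
We show that many $\varphi_j$ have large integrated norm, and construct a function that has a large coefficient on one of them.

For $j\ge3$, put $w_j(x)=x(1-x)T_{j-2}(2x-1)$, where $T_i$ is the Chebyshev polynomial. We have $|w_j|\le1$ and $|w_j'|\le j$, so the $\mathcal H^\alpha$ norm of $w_j$ is at most $Cj^\alpha$. The leading coefficients of $w_j$ and $\psi_j$ are $-4^j/32$ and $\sqrt{2j+1}\binom{2j}j$. Therefore $w_j-S_{j-1}w_j=\theta_j\psi_j$ with $|\theta_j|\asymp1$.

Lemma 3, applied to each $f=w_j$ with $k=j-1$, gives $\|H_{j-1}\psi_j\|_n^2\prec n^{-1/2}$. By (4), $\|\psi_j\|_n=1+o_P(1)$ uniformly in $j\le N$. Hence $\psi_j-H_{j-1}\psi_j=\{1+o_P(1)\}\varphi_j$. Uniformly in $3\le j\le N$, it follows that
$$\|\varphi_j\|^2\prec1+\Lambda_Nn^{-1/2}\prec n^{c-1/2},\qquad\langle w_j,\varphi_j\rangle_n=\theta_j\{1+o_P(1)\}.$$

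On the other hand, the Cauchy–Schwarz inequality and Theorem 1 give $\sum_{j\le N}\|\varphi_j\|^2\ge\Lambda_N\ge n^{c-\eta}$ w.h.p. The terms with $j<3$ are $O_P(1)$. Consequently the set
$$\mathcal G=\{3\le j\le N:\ \|\varphi_j\|^2\ge n^{c-1/2-2\eta}\}$$
has at least $n^{1/2-2\eta}/2$ elements w.h.p.

Independently of the design and the errors, draw independent variables $\chi_j\sim\text{Bernoulli}(j^{-1+5\eta})$ and $V_j\sim\mathrm U[-1,1]$. Set
$$\mu=\sum_{j\ge3}\chi_jV_j\,j^{-\alpha-10\eta}\,w_j .$$
The expected sum of the $\mathcal H^\alpha$ norms of the terms is finite, so $\mu\in\mathcal H^\alpha$ almost surely. Since $n^{1/2-2\eta}N^{-1+5\eta}\to\infty$, w.h.p. some $j\in\mathcal G$ has $\chi_j=1$. Take the smallest such $j$.

Given all variables other than $V_j$, the coefficient $\langle Y,\varphi_j\rangle_n$ is affine in $V_j$, with slope of modulus at least $N^{-\alpha-10\eta}/C$. Its modulus therefore exceeds $n^{-\eta}N^{-\alpha-10\eta}$ w.h.p. It follows that w.h.p.
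$$\|\hat\mu_j-\hat\mu_{j-1}\|^2\ge n^{c-1/2-\alpha-15\eta},$$
and hence $\max_{k\le N}L_k>n^\eta/4$.

Thus $\Pr(\max_{k\le N}L_k\le n^\eta/4\mid\mu)$ tends to zero in mean. Along a subsequence it tends to zero for almost every $\mu$. Any such $\mu\in\mathcal H^\alpha$ proves (b). (QED)

## 5 Optimality of the selected order

### 5.1 The median probability model

An unsafe bound would be harmless if the selection rule never chose the unstable orders. Rules based on the residual sum of squares alone can choose them, because the instability occurs between the design points.

Let $N=\lfloor n^{2/3}\rfloor$ and $\rho_k=\|Y-\hat\mu_k\|_n^2/\|Y-\hat\mu_0\|_n^2$. Under a mixture of $g$-priors, the Bayes factor of order $k$ against order $0$ is (Liang et al., 2008)
$$BF_k=\int(1+g)^{(n-1-k)/2}(1+g\rho_k)^{-(n-1)/2}\,\pi(d\omega),\qquad g=\frac n{\omega(k+2)} .$$
We allow any fixed probability distribution for $\omega$ on $(0,\infty)$, and any model prior satisfying $\pi_k\ge n^{-C(k+1)}$. This covers the three mixtures used by Taylor-Rodriguez and Ghosh (2015), and their hierarchical model prior with constant beta hyperparameters. For nested models, the MPM is the posterior median of the order.

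**Theorem 4.** *For each $0<\alpha<1/2$ there is a $\mu\in\mathcal H^\alpha$ such that, for every*
$$0<\vartheta<\min\Big\{\frac13,\ \frac{1-2\alpha}{1+2\alpha}\Big\},$$
*the integrated squared error of the MPM exceeds $\exp(n^\vartheta)$ w.h.p. This holds for both the least squares fit and the posterior mean in the selected model. It also holds for the least squares fits selected by AIC and BIC.*

**Proof.** Take the Weierstrass function $\mu(x)=\sum_{j\ge1}d^{-j\alpha}\cos(2\pi d^jx)$, which belongs to $\mathcal H^\alpha$. Choose the integer $d$ so large that
$$2\pi\sum_{i\ge1}d^{-i(1-\alpha)}+2\sum_{i\ge1}d^{-i\alpha}\le\tfrac12 .$$
Choose exponents with $(1+\vartheta)/2<\gamma_1<\gamma_2<\min(2/3,\,1-2\alpha\gamma_1)$, and put $k_i=\lfloor n^{\gamma_i}\rfloor$. Let $\delta=d^{-j}$, where $2k_1\le d^j<2dk_1$.

On each period $[i\delta,(i+1)\delta]$, the function $\mu(x)-\delta^\alpha\cos(2\pi x/\delta)$ oscillates by at most $\delta^\alpha/2$. The values of $\mu$ on the first and last sixths of the period therefore exceed its values on the middle third by at least $\delta^\alpha/2$. Any monotone function must differ from $\mu$ by at least $\delta^\alpha/4$ throughout one of these three pieces.

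A polynomial in $\mathcal P_{k_1}$ is monotone on at least half of the periods. W.h.p. every piece contains at least $n\delta/12$ design points. Hence
$$\|\mu-H_{k_1}\mu\|_n^2\ge k_1^{-2\alpha}/C.\tag{16}$$
Also $\|\mu-H_{k_2}\mu\|_n^2\le Ck_2^{-2\alpha}$ and $\|H_{k_2}\epsilon\|_n^2=O_P(k_2/n)$. Both are of smaller order than $k_1^{-2\alpha}$. Thus w.h.p.
$$\rho_{k_1}-\rho_{k_2}=\frac{\|(H_{k_2}-H_{k_1})Y\|_n^2}{\|Y-\hat\mu_0\|_n^2}\ge n^{-2\alpha\gamma_1}/C .$$
Moreover, $\rho_k\to\sigma^2/\{\sigma^2+\operatorname{Var}\mu(X_1)\}\in(0,1)$ in probability, uniformly over $k_1\le k\le N$.

Since $1+g\rho_k\ge\rho_k(1+g)$, we always have $BF_k\le\rho_k^{-(n-1)/2}$. For a lower bound, restrict $\omega$ to a compact subset of $(0,\infty)$ with positive prior mass, and use $1+g\rho_k\le\rho_k(1+g)\{1+1/(g\rho_k)\}$. This gives, w.h.p.,
$$BF_k\ge\rho_k^{-(n-1)/2}\,n^{-Ck},\qquad k_1\le k\le N.\tag{17}$$
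The posterior probability of $\{k\le k_1\}$ is therefore at most
$$n^{Ck_2}(\rho_{k_2}/\rho_{k_1})^{(n-1)/2}\le\exp\big(Ck_2\log n-n^{1-2\alpha\gamma_1}/C\big)\to0 .$$
So the selected order exceeds $k_1$ w.h.p. The same comparison with $k_2$ applies to AIC and BIC. By (9) and Theorem 1, w.h.p. every order above $k_1$ has $L_k\ge\exp(n^{2\gamma_1-1}/2)$, and $2\gamma_1-1>\vartheta$.

The posterior mean in model $k$ is $\bar Y+s_k(\hat\mu_k-\bar Y)$, where $s_k=E\{g/(1+g)\mid Y,k\}$. The region $g\le g_0$ contributes at most $(1+g_0)^{n/2}$ to $BF_k$. For a small constant $g_0$, this is negligible compared with (17). Thus w.h.p. $s_k$ is bounded away from zero for $k_1\le k\le N$, and the conclusion carries over. (QED)

The optimality theorem of Taylor-Rodriguez and Ghosh (2015) concerns a posterior loss computed with a diagonal Gram matrix. Theorem 4 shows that it does not imply good prediction for a fixed continuous regression function.

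### 5.2 A criterion that needs no upper bound

The instability is invisible in the residuals, but it is visible in the fitted curve. Define
$$C_k=\|Y-\hat\mu_k\|_n^2+\frac{2\hat\sigma^2(k+1)}n+\Big(\|\hat\mu_k\|^2-\|\hat\mu_k\|_n^2\Big),$$
and let $\hat k$ minimize $C_k$ over $0\le k\le n-1$. Here
$$\hat\sigma^2=\frac1{2(n-1)}\sum_{i<n}(Y_{[i+1]}-Y_{[i]})^2$$
is the estimator of Rice (1984), with the responses ordered by their predictors.

The first two terms of $C_k$ form the criterion of Mallows (1973). The correction requires no refitting, since $\|\hat\mu_k\|^2$ is the sum of the squared Legendre coefficients of the fit. Computing the square of the estimate by exact integration is familiar from density estimation (Rudemo, 1982). Chapelle et al. (2002) also used the predictor distribution to correct selection criteria. Our contribution is the guarantee over all orders.

**Theorem 5.** *Let $\mu\in\mathcal H^\alpha$ for some $\alpha>0$. For every $\eta>0$, w.h.p.*
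$$L_{\hat k}\le(1+\eta)\min_{0\le k\le n-1}L_k+n^{\eta-1}.$$

**Proof.** Let $N=\lfloor\sqrt{7n\log n}\rfloor$. By (9) and Theorem 1, w.h.p. every $k>N$ satisfies $L_k\ge n$ and $C_k\ge\|\hat\mu_k\|^2-\|Y\|_n^2\ge n/2$. Since $L_0$ and $C_0$ are $O_P(1)$, both minima are attained at orders $k\le N$ w.h.p. We use $\prec$ and $J$ for this $N$, and put $\gamma=\min(\alpha,1/2)$.

We first compare $R_k$ with $L_k$. We have $\|u_k\|_n^2\le(1+F_k)\|u_k\|^2\prec L_k$. By (6) and (15), $k+1\prec nL_k+(k+1)^{1-\gamma}$. It follows that $k+1\prec nL_k+1$, and hence
$$nR_k\prec nL_k+1.\tag{18}$$

Substituting $\hat\mu_k=\mu-r_k+u_k$ in the criterion gives
$$C_k-L_k=Z+2(E_1+E_2-E_3+E_4),$$
where $Z$ does not depend on $k$, and
$$E_1=(P_n-P)(\mu r_k),\qquad E_2=\sigma\langle\epsilon,r_k-H_kr_k\rangle_n,$$
$$E_3=(P_n-P)(\mu u_k),\qquad E_4=\hat\sigma^2(k+1)/n-\sigma^2\|H_k\epsilon\|_n^2 .$$

By (2) and (4), $nE_1\prec\sqrt{nR_k}$ and $\|r_k\|_n^2\prec R_k$. Given the design, $E_2$ is centered normal with variance at most $\sigma^2\|r_k\|_n^2/n$. Hence $nE_2\prec\sqrt{nR_k}$.

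The largest spacing of the design is $\prec1/n$, so $\hat\sigma^2-\sigma^2\prec n^{-\gamma}$. With (15), this gives $nE_4\prec(k+1)^{1-\gamma}$.

We split $E_3$ over $J$ and $J^c$. Both $P1_{J^c}$ and $P_n1_{J^c}$ are $\prec1/n$, so the Cauchy–Schwarz inequality gives
$$n(P_n-P)(\mu u_k1_{J^c})\prec\sqrt{nL_k}.$$
On $J$, consider the linear functional $\mathcal L(p)=(P_n-P)(\mu p1_J)$, which depends only on the design. Apply (4) in an orthonormal basis of $\mathcal P_k$ in $L^2(J)$, with $v=C(k+1)$ and $b=C(k+1)$. Then (11) shows that the norm of $\mathcal L$ on $(\mathcal P_k,\|\cdot\|_n)$ is $\prec\sqrt{(k+1)/n}$. By (15),
$$n\mathcal L(H_kr_k)\prec(k+1)^{1-\alpha}.$$
Also, $\mathcal L(H_k\epsilon)$ is conditionally centered normal, with standard deviation equal to that norm divided by $\sqrt n$. Thus $n\mathcal L(H_k\epsilon)\prec\sqrt{k+1}$.

Combining these bounds with (18) gives
$$n(C_k-Z-L_k)\prec(nL_k+1)^{1-\gamma}.$$
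By Young's inequality, for every $\delta>0$, w.h.p.
$$|C_k-Z-L_k|\le\delta L_k+n^{\delta-1}\quad\text{for all }k\le N .$$
Compare $\hat k$ with a minimizer of $L_k$, and take $\delta$ small. (QED)

For $1/2\le\alpha\le1$, Theorems 2(a) and 5 show that $\hat\mu_{\hat k}$ attains the usual rate $n^{-2\alpha/(1+2\alpha)}$.

For $0<\alpha<1/2$, comparison with $k=\lfloor\sqrt{n\log n}/2\rfloor$ gives $L_{\hat k}=O_P\{(n\log n)^{-\alpha}\}$. No choice of order improves this rate for the function in Theorem 4. Indeed, the argument for (16), with Lebesgue measure in place of the design, gives $b_k\ge(k+1)^{-2\alpha}/C$, while all orders above $\sqrt{7n\log n}$ have diverging loss.

## 6 Concluding Remarks

For smooth regression functions and uniform predictors, polynomial least squares passes through three transitions. The Gram matrix becomes ill conditioned at orders of size $\sqrt n$. The usual bias–variance formula fails at $\sqrt{(n\log n)/2}$, and consistency fails at $\sqrt{n\log n}$. For rough functions, the approximation error lowers the safe bound, down to $\sqrt{(n\log n)/2}$ when only continuity is assumed. A selection procedure can either keep its list below this value or use the criterion of Section 5.2.

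The results are asymptotic, and they assume a uniform design and normal errors. They concern the fitted polynomial itself. Truncating its values gives a different estimator, which is consistent for much larger orders (Györfi et al., 2002). We have not determined the critical window for $\alpha\le1/2$, nor whether cross-validation over all orders satisfies Theorem 5.
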